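# When Does Chain Length Matter? Tight Bounds for Fractional and Deterministic Online Scaling of NFV Service Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—A provider of virtual network functions (VNFs) must decide online how many instances to run in each datacenter and how to route traffic through them. For $M$ VNF types and $I$ datacenters, Jia, Wu, Li, Le and Liu gave algorithms whose competitive ratios grow with $\log(MI)$ and with further instance-dependent terms. We ask for the best ratio that holds for all prices and all traffic in their model. The role of $M$ turns out to be governed by the constant $\alpha$ in their relaxed triangle inequality for delays. As $I\to\infty$: (1) with fractional instances, the optimal ratio is $(1+o(1))\max\{\ln I,\ \alpha\ln(MI)/(\alpha+\ln M)\}$, uniformly in $M$ and $\alpha$; (2) with whole instances, the optimal deterministic ratio is $\min\{\alpha+2I,\,2MI\}$ up to a factor $3+o(1)$, and up to a factor $1+o(1)$ when $\alpha=o(MI)$ or $\alpha\ge4MI$. The lower bounds use a single flow and time-varying prices. The matching algorithms rest on a structural lemma: a service chain of any length has dual certificates whose total size is bounded as if it had one function.

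## I. INTRODUCTION

Network Function Virtualization (NFV) lets a provider start and stop middleboxes as traffic changes. Each flow visits a sequence of functions, its service chain, and consecutive functions may sit in different datacenters. Starting an instance costs money, so does keeping it, and a missing instance can force a long detour. The provider must balance these costs without knowing future traffic or prices.

Jia et al. [1] formulated this problem for $M$ VNF types and $I$ datacenters. Their fractional algorithm has a stated ratio of $\log(1+MI/\epsilon)+1+1/\phi$, where $\epsilon$ is a constant and $\phi$ is the smallest positive instance count. Their integral ratio is a similar logarithm multiplied by ratios of prices. They give no lower bound.

This leaves open whether a large catalog of functions, and the long chains it allows, really makes scaling harder. We show that the answer depends on a parameter that does not appear in their fractional bound: the constant $\alpha$ measuring how far delays violate the triangle inequality. All ratios below are worst-case over prices and traffic. Asymptotic statements refer to $I\to\infty$, with $M$ and $\alpha$ arbitrary. We make three contributions.

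*First*, we construct a network in which every fractional or randomized algorithm has ratio at least $(1-o(1))\Phi$, where
$$\Phi=\max\Big\{\ln I,\ \frac{\alpha\ln(MI)}{\alpha+\ln M}\Big\}.$$
Thus $\ln(MI)$ cannot be improved when $\alpha\gg\ln M$. For deterministic integral algorithms and $\alpha=o(MI)$, a variant gives $(1-o(1))(\alpha+2I)$.

*Second*, we give a fractional algorithm with ratio $(1+o(1))\Phi$. In particular, for metric delays, and whenever $\alpha\le\ln I$, the optimal ratio is $(1+o(1))\ln I$ however long the chains are. The algorithm handles shared instances, heterogeneous capacities, transfer costs and arbitrary rate changes along a chain.

*Third*, we give a deterministic integral algorithm with ratio $(1+o(1))\min\{\alpha+2I,2MI\}$. This is optimal up to a factor $3+o(1)$ in all cases, and asymptotically optimal when $\alpha=o(MI)$ or $\alpha\ge4MI$. The price-dependent bound of [1] can be smaller for particular prices.

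Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV presents the lower bounds, Secs. V and VI present the algorithms, and Sec. VII concludes. The longer proofs are in the appendices.

## II. RELATED WORK

Wang et al. [2] study online VNF scaling within one datacenter. For admission control, a different objective, Lukovszki and Schmid [3] show that the optimal ratio is logarithmic in the chain length. The algorithm of [1] uses the regularization method of Buchbinder, Chen and Naor [4], and so do ours. We regularize each level of capacity separately. Bansal and Coester [5] use a related lifting for metric allocation.

The terms $\ln I$ and $2I$ in our lower bounds are classical. They correspond to the bounds $H_n$ and $2n-1$ for metrical task systems [6], where $H_n$ is the harmonic number, and we use the averaging argument of [7]. For right-sizing a datacenter with $d$ server types, Albers and Quedenfeld prove a deterministic lower bound of $2d$ and nearly matching upper bounds [8], [9]. These models have no chains. Our contribution is the dependence on $M$ and $\alpha$, and the way it combines with the classical terms.

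Online covering with at most $d$ variables per constraint admits ratio $O(\log d)$ fractionally [10] and $d$ integrally [11]. The cost of routing one chain can depend on all $MI$ capacities, so these results do not directly remove $M$. The closest result to our rerouting lemma is due to Cosson and Massoulié [12]. They show that a fractional trajectory in a fixed $n$-point metric can be made to use multiples of $1/n^2$ at constant-factor cost. We need only to remove small masses, but we need a threshold of order $1/n$ and distances that change from hop to hop.

Strong lower bounds for randomized integral algorithms were recently proved for online set cover [13] and directed Steiner network [14]. Both problems have logarithmic fractional ratios, and those results do not address the two ratios studied here.

## III. PROBLEM MODEL

### A. The NFV System

We restate the model of [1] in terms of routes. A *node* $v=(m,i)$ is a VNF type together with a datacenter. Delays $l$ among datacenters, sources and destinations are symmetric and nonnegative, have $l_{a,a}=0$, and satisfy, for some $\alpha\ge1$,
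$$|l_{a,b}-l_{b,c}|\le\alpha\, l_{a,c}.\tag{1}$$

In each slot $t=1,\dots,T$, the algorithm sees the running prices and the active flows before it acts. A flow has a source, a destination, a delay weight $a\ge0$, and a chain $(m_1,\dots,m_L)$ of distinct types. It enters its $j$th function at rate $F_j>0$. The *load* of flow $k$ on node $v=(m_j,i)$, written $f_{k,v}$, is $F_j$ divided by the capacity of one instance at $v$.

### B. Decision Variables

A *route* $p=(i_1,\dots,i_L)$ visits the nodes $(m_j,i_j)$. In each slot, the algorithm chooses instance counts $q_v^t\ge0$, with $q^0=0$. It also chooses a probability distribution $y_k$ on routes for each flow. Writing $y_{k,v}$ for the probability of visiting $v$, it must ensure
$$\textstyle\sum_k f_{k,v}\,y_{k,v}\le q_v^t\quad\text{for all }v.$$
By path decomposition, this is equivalent to the edge formulation of [1]. A solution is *integral* if all counts are integers. Flows may split in either case.

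### C. Cost Structure

With running prices $c_v^t\ge0$ and deployment prices $\delta_v\ge0$, the *provisioning cost* is
$$C(q)=\sum_{t,v}\big(c_v^tq_v^t+\delta_v(q_v^t-q_v^{t-1})^+\big).$$
The delay and transfer cost of a route is
$$r(p)=E_{\rm in}(i_1)+\sum_{j<L}\big(a\,l_{i_j,i_{j+1}}+F_{j+1}\,d(i_j,i_{j+1})\big)+E_{\rm out}(i_L).\tag{2}$$
Here $d(i,i)=0$, and $d(i,i')=d_i^{\rm out}+d_{i'}^{\rm in}$ for $i\ne i'$, with nonnegative transfer prices. The terms $E_{\rm in},E_{\rm out}\ge0$ collect the weighted delay and any transfer charge from the source and to the destination. The *routing cost* $R(y)$ is the expectation of $r$, summed over flows and slots.

### D. Competitive Ratios

An algorithm is *$(\sigma,\rho)$-competitive* if, on every input, its expected cost is at most $\sigma R^*+\rho C^*$ for every integral solution with routing cost $R^*$ and provisioning cost $C^*$. Taking $\sigma=\rho$ gives the usual ratio. Randomized algorithms face an oblivious adversary.

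Given $M$, $I$ and $\alpha$, let $\rho_F$ be the optimal ratio of fractional algorithms, and $\rho_D$ that of deterministic integral algorithms. Our fractional upper bounds also hold against fractional solutions, so the choice of benchmark does not affect our result for $\rho_F$.

## IV. LOWER BOUNDS VIA A CORRIDOR NETWORK

### A. The Corridor

All our hard instances have no transfer costs and one flow, with load $1$ at each node of its chain. A node is *free* if $c=\delta=0$, and *barred* if $c=1$ and $\delta=0$.

Place every location at one of the positions $0,1,\dots,h+1$. Two locations $n$ positions apart have delay $\ell(n)$, where
$$\ell(0)=0,\qquad \ell(n)=n+(\alpha-1)(n-1)\quad(n\ge1).$$
The function $\ell$ is $\alpha$-Lipschitz and $\ell(n)\ge n$, so (1) holds.

Call the positions $1,\dots,h$ *stations*. A hop pays $\alpha-1$ extra for each station it jumps over. Hence every walk from $0$ to $h+1$ has
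$$\text{delay}\ \ge\ h+1+(\alpha-1)\cdot\#\{\text{unvisited stations}\}.\tag{3}$$

Two datacenters, the *hubs*, lie at positions $0$ and $h+1$. There are $g$ *lanes*, each with one datacenter at every station. Any remaining datacenters lie at position $0$.

In the *one-way corridor*, the flow travels from $0$ to $h+1$, and its chain consists of $w$ *windows* of $h$ consecutive types. A window and a lane define a *crossing*: the $h$ nodes that put the $j$th type of the window at the $j$th station of the lane. Crossings are disjoint. Hub nodes are free, and all other nodes outside crossings are barred. One crossing suffices for a route of delay $h+1$, which uses the near hub before the window and the far hub after it.

### B. Fractional and Randomized Algorithms

The adversary first hides which window will remain usable, and then which lane. Giving up on the first search costs a factor of about $\alpha$ in delay. The second search cannot be avoided.

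**Theorem 1.** *Consider a fractional, possibly randomized, $(\sigma,\rho)$-competitive algorithm.*

*(a) We have $\rho\ge H_I$.*

*(b) Let $\alpha>1$ and $\sigma=1+\theta(\alpha-1)$ with $\theta\ge0$. For every integer $1\le h\le\min\{M,I-2\}$,*
$$\rho\ \ge\ H_{\lfloor (I-2)/h\rfloor}+\Big(1-\theta-\frac\theta h\Big)\big(H_{\lfloor M/h\rfloor}-1\big).$$

Appendix A contains the proof.

### C. Deterministic Integral Algorithms

Suppose that every node is free, barred, or *paid*. Paid nodes have $\delta=1$, and the adversary sets their running prices. Partition the paid nodes into *options*, and group the options into families. Family $j$ has $n_j\ge1$ options of $b_j$ nodes each.

**Lemma 1.** *Suppose that every route on free nodes has delay at least $\Delta>0$. Suppose also that each option of family $j$, together with the free nodes, contains a route of delay at most $\Delta_j$. If*
$$0\le\omega_j\le(2n_j-1)/b_j\quad\text{and}\quad\textstyle\sum_j\omega_j\Delta_j\le\Delta,$$
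*then $\rho_D\ge\sum_j\omega_j$.*

The lemma is proved in Appendix B. It lets us add the effects of two different families.

**Theorem 2.** *(a) For $I\ge3$,*
$$\rho_D\ge\max\big\{2I-1,\ \min\{(1+\alpha)/2,\ 2M(I-2)-1\}\big\}.$$
*(b) If $h\ge2$ is an integer, $I\ge2h^2$ and $\alpha\le MI/(24h^4)$, then*
$$\rho_D\ge(1-1/h)(\alpha+2I)-5.$$

*Proof.* (a) For the first bound, use one type and zero delays, and make each of the $I$ nodes an option. There is no free route, so Lemma 1 gives $2I-1$. For the second, use the one-way corridor with $h=1$, $w=M$ and $g=I-2$. The crossings are the options, with $\Delta=1+\alpha$ and $\Delta_1=2$.

(b) If $M\le2h$, then $\alpha\le2I/h$ and (a) suffices. Otherwise take
$$w=\Big\lfloor\frac{M-1}{2h}\Big\rfloor\ge\frac M{6h},\qquad g=\Big\lfloor\frac I{h^2}\Big\rfloor\ge\frac I{2h^2}.$$
Let the flow start and end at position $0$. Its chain consists of $w$ windows, one *central* type, and $w$ further windows. Noncentral types are free at both hubs. The central type is free only at the far hub. Every free route therefore has delay at least $\Delta=2(1+\alpha h)$. We define two families and bar all remaining nodes.

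An option of family 1 places the central type at a non-hub datacenter at position $0$. Thus $b_1=1$, $\Delta_1=0$, and $n_1=I-2-gh\ge(1-1/h)I-2$.

An option of family 2 is given by a lane and an index $j\le w$. It consists of an outward crossing in the $j$th window of the first half, and a reversed crossing in the $j$th window of the second half. Thus $b_2=2h$, $\Delta_2=2(h+1)$, and $n_2=wg$.

Set $\omega_1=2n_1-1$ and $\omega_2=(1-1/h)\alpha$. Then $\omega_2\Delta_2\le\Delta$ and $\omega_2\le MI/(24h^4)\le n_2/b_2$, so Lemma 1 applies. □

## V. A MATCHING FRACTIONAL ALGORITHM

The algorithm pretends that every flow may send a small fraction of its traffic through each node without an instance. It then reroutes to remove this fiction. Since a flow can visit $MI$ different nodes, one would expect the fraction to be limited to about $1/(MI)$. We show that about $1/I$ is possible, at a factor $\alpha$ in routing cost.

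### A. Rerouting a Chain

Fix one flow. Let $\bar l$ be the shortest-path metric of $l$ on the datacenters. Summing (1) along a path gives $\bar l\le l\le\alpha\bar l$. Let $\bar r$ be (2) with $\bar l$ in place of $l$ on the internal hops, so that $\bar r\le r\le\alpha\bar r$. For node prices $\lambda$, write $\lambda(p)$ for their sum along $p$.

**Lemma 2.** *Let $\lambda\ge0$ and $V=\min_p(\bar r(p)+\lambda(p))$. There are prices $0\le\lambda'\le\lambda$ such that*
$$\textstyle\sum_v\lambda'_v\le IV\quad\text{and}\quad\bar r(p)+\lambda'(p)\ge V\ \text{ for every route }p.$$

The proof, in Appendix C, makes the shortest-path potentials monotone along the chain. It pivots on the hops in order of increasing flow rate, which is what allows arbitrary rate changes.

From now on, $\gamma\in(0,1)$, and $(\kappa,s)$ is either $(I,\alpha)$ or $(MI,1)$.

**Lemma 3.** *For every routing $y$ of a flow, there is a routing $y'$ of cost at most $s/(1-\gamma)$ times that of $y$ such that*
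$$y'_v\le\frac{(y_v-\gamma/\kappa)^+}{1-\gamma}\quad\text{for all }v.\tag{4}$$

*Proof.* First let $(\kappa,s)=(I,\alpha)$, and let $U_v$ be the right side of (4). Given $\lambda\ge0$, take $V$ and $\lambda'$ from Lemma 2 and average over $y$:
$$V\le\bar r(y)+\sum_v\lambda'_vy_v\le\bar r(y)+\gamma V+(1-\gamma)\sum_v\lambda_vU_v.$$
Hence $V-\sum_v\lambda_vU_v\le\bar r(y)/(1-\gamma)$. By LP duality, the supremum of the left side over $\lambda$ is the least $\bar r$-cost of a routing satisfying (4), or infinity if there is none. So such a routing exists, and its true cost is at most $\alpha r(y)/(1-\gamma)$.

For $(MI,1)$, repeat the argument with $r$ in place of $\bar r$ and with $\lambda'_v=\min\{\lambda_v,V\}$. □

### B. The Online Algorithm

**Regularization.** A *resource* $e$ at node $v$ has a value $x_e\in[\epsilon_e,1]$, initially $\epsilon_e$. Its *credit* is $\nu_e=N_e(x_e)$, where $N_e$ is continuous and nondecreasing, with $N_e(\epsilon_e)=0$ and $N_e(1)=1$. Its regularized cost in slot $t$ is the convex function
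$$G_e^t(x)=c_v^tx+\delta_v\int_{x_e^{t-1}}^{x}\big(N_e(u)-\nu_e^{t-1}\big)\,du.$$
We use one resource $(v,z)$ for each node $v$ and each capacity *level* $z>0$, with
$$\epsilon=\frac\gamma{2\kappa},\qquad\eta=\ln\frac1\epsilon,\qquad N(x)=\frac{\ln(x/\epsilon)}\eta.$$

Only finitely many values are stored. Let $f_{\min}$ be the smallest positive load seen so far, and $f_{\max}$ the largest value of $\sum_kf_{k,v}$ seen so far. Let $Z_t$ be the set of integer powers of two in $[f_{\min},2f_{\max}]$. These points divide $(0,\max Z_t]$ into *cells*. We require $x_{v,z}$ to be constant on each cell and equal to $\epsilon$ above the last cell. Over time, cells are only split or added.

**The program.** Given weights $A,B>0$, in slot $t$ we minimize
$$A\,R_t(y)+B\sum_v\int_0^{\max Z_t}G^t_{v,z}(x_{v,z})\,dz\tag{5}$$
over routings $y$, values $x$, and auxiliary variables $\tau\in[0,1]$, subject to
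$$z\,\tau_{v,z}+\sum_kf_{k,v}(y_{k,v}-\tau_{v,z})^+\le\int_0^zx_{v,u}\,du\qquad\forall v,\ z\in Z_t.\tag{6}$$
Here $R_t$ is the routing cost in slot $t$. Setting $x=\tau=1$ shows feasibility. Define
$$\tilde q_v^t=\int_0^\infty(x^t_{v,z}-\epsilon)\,dz.$$

**Algorithm 1.** Set $A=s/(1-\gamma)$ and $B=(1+\eta)/(1-\gamma)$. In each slot:

1. Solve (5)–(6).
2. Run $\tilde q_v^t/(1-\gamma)$ instances at each node $v$.
3. Reroute each flow by Lemma 3.

With edge variables, step 1 is a convex program of polynomial size with linear constraints. As in [1], we treat it as solved exactly. Step 3 is one minimum-cost flow computation per flow.

### C. Competitive Ratio

**Lemma 4.** *For any $A,B>0$, the solutions of (5)–(6) have the following properties.*

*(a) In every slot, $\sum_kf_{k,v}(y_{k,v}-\gamma/\kappa)^+\le\tilde q_v^t$.*

*(b) For every fractional solution with costs $R^*$ and $C^*$,*
$$A\,R(y)+\frac B{1+\eta}\,C(\tilde q)\le AR^*+BC^*.$$

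See Appendix D for the proof. The next theorem gives the trade-off between routing and provisioning that appears in Theorem 1(b).

**Theorem 3.** *For all $\theta\in[0,1]$ and $\gamma\in(0,1)$, there is a deterministic fractional $(\sigma,\rho)$-competitive algorithm with*
$$\sigma=\frac{1+\theta(\alpha-1)}{1-\gamma},\qquad\rho=\frac{\ln I+(1-\theta)\ln M+1+\ln(2/\gamma)}{1-\gamma}.$$

*Proof.* By Lemmas 3 and 4, Algorithm 1 is feasible and $(A,B)$-competitive. Run it with both choices of $(\kappa,s)$. Output the convex combination with weight $\theta$ on $(I,\alpha)$ and weight $1-\theta$ on $(MI,1)$. The constraints are linear and the cost is convex, so the guarantees average. □

For example, $\theta=1$ and $\gamma=1/2$ give ratio $2\max\{\alpha,1+\ln(4I)\}$ for all $M$ and $I$.

**Theorem 4 (Optimal Fractional Ratio).** *As $I\to\infty$, uniformly in $M\ge1$ and $\alpha\ge1$, we have $\rho_F=(1+o(1))\Phi$.*

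*Proof.* For the upper bound, take $\gamma=1/\ln I$ in Theorem 3. If $\alpha\le\ln I$, then $\Phi=\ln I$ and $\theta=1$ suffices. Otherwise take $\theta=\ln(MI)/(\alpha+\ln M)<1$. Then
$$\theta\alpha=\ln I+(1-\theta)\ln M=\Phi\ge\ln I,$$
and the remaining terms are $o(\Phi)$.

For the lower bound, let $h=\lceil\ln I\rceil$. Theorem 1(a) settles the case $\alpha\le\ln I$. It also settles $M<h$, because $\Phi\le\ln(MI)$. Otherwise, apply Theorem 1(b) to a $\rho$-competitive algorithm, with $\theta=(\rho-1)/(\alpha-1)$. Using $\ln x\le H_{\lfloor x\rfloor}\le1+\ln x$, we get
$$\rho\Big(1+\frac{(1+1/h)\ln M}{\alpha-1}\Big)\ge\ln(MI)-O(\ln\ln I).$$
Both $\alpha$ and $h$ are at least $\ln I$, so $\rho\ge(1-o(1))\Phi$. □

## VI. A MATCHING INTEGRAL ALGORITHM

### A. The Rounding Scheme

Only the first instance at a node is expensive to round, so we give it its own resource. The *flag* of node $v$ has value $x_v\in[\epsilon',1]$, where
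$$\epsilon'=\frac\gamma{\kappa+1},\qquad N_v(x)=\min\Big\{1,\ \frac{x-\epsilon'}{\gamma/\kappa-\epsilon'}\Big\}.$$
The *flagged program* adds the constraints $y_{k,v}\le x_v$ to (6). It adds $B'\sum_vG_v^t(x_v)$ to (5), where $B'=2/\epsilon'$.

**Algorithm 2.** Set $A=s/(1-\gamma)$ and $B=2(1+\eta)/(1-\gamma)$. In each slot:

1. Solve the flagged program, and put $\hat q=\tilde q/(1-\gamma)$.
2. At each node $v$, turn instance $0$ on if $\nu_v=1$ and off if $\nu_v=0$.
3. For $j\ge1$, turn instance $j$ on if $\hat q_v>j$ and off if $\hat q_v\le j-\frac12$.
4. Leave all other instances as they were, and reroute each flow by Lemma 3.

### B. Competitive Analysis

**Lemma 5.** *Lemma 4(a) holds for the flagged program. If $C_0$ is the provisioning cost of the instances numbered $0$, then for every integral solution,*
$$A\,R(y)+\frac B{1+\eta}\,C(\tilde q)+C_0\le AR^*+(B+B')C^*.$$

This is also proved in Appendix D.

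**Theorem 5.** *Algorithm 2 is feasible and $(\sigma,\rho)$-competitive with*
$$\sigma=\frac s{1-\gamma},\qquad\rho=\frac{2(\kappa+1)}\gamma+\frac{2(1+\ln(2\kappa/\gamma))}{1-\gamma}.$$

*Proof.* If instance $0$ at $v$ is off, then $y_{k,v}\le x_v<\gamma/\kappa$ for all $k$, so the rerouted flows avoid $v$. If it is on, at least $\hat q_v$ instances are on. These suffice by (4) and Lemma 4(a).

At most $2\hat q_v$ instances with $j\ge1$ are on. Each start of instance $j$ follows a new ascent of $\hat q_v$ through $[j-\frac12,j]$, and these intervals are disjoint. Hence these instances cost at most $2C(\hat q)=\frac B{1+\eta}C(\tilde q)$. The routing cost is at most $A\,R(y)$. Now apply Lemma 5. □

**Theorem 6 (Optimal Deterministic Ratio).** *Let $\Psi=\min\{\alpha+2I,2MI\}$. As $I\to\infty$, uniformly in $M$ and $\alpha$,*
$$(1/3-o(1))\,\Psi\le\rho_D\le(1+o(1))\,\Psi.$$
*If $\alpha=o(MI)$ or $\alpha\ge4MI$, then $\rho_D=(1+o(1))\Psi$.*

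*Proof.* In Theorem 5, put $s'=s+\sqrt\kappa$, $\Gamma=s'+2\kappa$ and $\gamma=2\kappa/\Gamma$. Then $\sigma\le\Gamma$ and
$$\rho=\Gamma\Big(1+\frac1\kappa+\frac{2(1+\ln\Gamma)}{s'}\Big).$$
Since $\Gamma\le3s'^2$ and $s'\ge\sqrt I$, the ratio is $(1+o(1))(s+2\kappa)$. The better choice of $(\kappa,s)$ gives the upper bound.

Theorem 2(a) gives the general lower bound, because $\max\{2I,\alpha/2\}\ge(\alpha+2I)/3$. It also settles $\alpha\ge4MI$. If $\alpha=o(MI)$, apply Theorem 2(b) with $h\to\infty$ sufficiently slowly. □

## VII. CONCLUDING REMARKS

In the model of [1], chain length can raise the optimal fractional or deterministic ratio only as far as delays violate the triangle inequality. Fractionally, it has no effect on the leading term while $\alpha\le\ln I$. The full $\ln(MI)$ is needed once $\alpha\gg\ln M$.

We have not determined the ratio of randomized integral algorithms in general. It lies between $\rho_F$ and $\rho_D$, so it is $(1+o(1))\alpha$ when $I\ll\alpha\ll\ln M$. The leading constant of $\rho_D$ remains open when $\alpha<4MI$ and $\alpha=\Theta(MI)$. Finally, our lower bounds use time-varying prices, and smaller ratios may be possible when prices are fixed.

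## APPENDIX A: PROOF OF THEOREM 1

We prove (b) first. Use the one-way corridor with $w=\lfloor M/h\rfloor$ and $g=\lfloor(I-2)/h\rfloor$. Nodes in crossings have deployment price $1/h$. They start *live*, with running price $0$. Once *retired*, they have running price $1$.

In slot $t$, the live nodes are divided into $n_t$ groups. After the slot, one uniformly random group is retired.

- **Stage 1.** The groups are the live windows, and $n_t=w,w-1,\dots,2$. The delay weight is $a_t=1/((\alpha-1)hn_t)$.
- **Stage 2.** The groups are the live crossings of the last window, and $n_t=g,g-1,\dots,1$. The delay weight is $a_t=0$. The types of this window now have running price $1$ at the hubs.

Offline, we deploy the crossing that is retired last, and use free hub instances for the other types. This gives $C^*=1$ and
$$R^*=(h+1)\sum_ta_t=\frac{(1+1/h)(H_w-1)}{\alpha-1}.$$

In slot $t$, let $hQ_t$ be the algorithm's total capacity on live nodes. Let $U_t$ be its total capacity on nodes of running price $1$, which is also its running cost. We claim that its routing and running costs in the slot total at least
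$$a_t(h+1)+(1-Q_t)/n_t.\tag{7}$$

In Stage 1, the expected number of stations that the flow visits is at most $hQ_t+U_t$. By (3), the routing cost is at least (7) minus $U_t/(hn_t)$. The running cost covers this difference.

In Stage 2, each type in the last window needs total capacity $1$, so $hQ_t+U_t\ge h$. Thus $U_t\ge(1-Q_t)^+$, which is at least (7).

The group retired after slot $t$ is chosen independently of the algorithm's decisions so far. Given these decisions, the capacity on that group cost $Q_t/n_t$ in expectation to deploy. Each node is retired once, so these deployment charges are disjoint. Adding them to (7),
$$\mathbb E[\text{cost}]\ge R^*+\sum_t\frac1{n_t}=R^*+(H_w-1)+H_g.$$
The left side is at most $(1+\theta(\alpha-1))R^*+\rho$, which proves (b).

For (a), run Stage 2 alone with one type, zero delays and no hubs, using the $I$ nodes as the groups. The expected cost is at least $H_I$, while $R^*=0$ and $C^*=1$. □

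## APPENDIX B: PROOF OF LEMMA 1

Fix $\xi\in(0,1/2)$. Before each slot, the adversary inspects the deterministic algorithm's current instances.

- If no paid node has an instance, the flow is active with delay weight $\xi/\Delta$. All paid nodes have running price $0$.
- Otherwise there is no traffic. One occupied paid node is *marked* and has running price $\xi$. The other paid nodes have price $0$. A mark stays in place until the algorithm empties that node.

Let $T_0$ count the slots with traffic, and $T_j$ the slots with a mark in family $j$. Let $D_j$ count the times that the algorithm raises a node of family $j$ from zero instances, and let $D=\sum_jD_j$. At most $D_j$ marks are placed in family $j$.

*Online cost.* The algorithm pays at least $\xi$ in routing or running cost in every slot, with two exceptions. These are a traffic slot in which it deploys at a paid node, and a slot in which it empties the marked node. Each occurs at most $D$ times. Therefore
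$$\mathrm{ALG}\ge D+\xi(T-2D)\ge(1-2\xi)(D+\xi T).$$

*Offline cost.* For family $j$, consider $2n_j-1$ strategies. Each holds the free nodes and one option at all times.

The first $n_j$ strategies hold one option each forever. Together they pay $\xi T_j$ in running cost.

The other $n_j-1$ strategies occupy distinct options. When a mark is placed in the option of one of them, it moves to the vacant option in that same slot. These strategies pay no running cost, and at most $b_jD_j$ for their moves.

Every strategy also pays $b_j$ initially and at most $\xi T_0\Delta_j/\Delta$ for routing. Averaging gives
$$\mathrm{OPT}\le b_j+\xi T_0\frac{\Delta_j}\Delta+\frac{\xi T_j+b_jD_j}{2n_j-1}.$$
Multiplying by $\omega_j$ and summing,
$$\Big(\sum_j\omega_j\Big)\mathrm{OPT}\le\sum_j\omega_jb_j+\xi T+D.$$
Let $T\to\infty$ and then $\xi\to0$. □

## APPENDIX C: PROOF OF LEMMA 2

If $L=1$, take $\lambda'=\min\{\lambda,V\}$. Assume $L\ge2$, and write $\lambda_j(i)$ for the price of $(m_j,i)$. The hop costs
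$$D_j=a\bar l+F_{j+1}d\qquad(1\le j<L)$$
vanish on the diagonal and satisfy the directed triangle inequality. They are also totally ordered: a hop with a smaller rate has pointwise no larger costs.

Call a sequence $u_0,\dots,u_L:[I]\to[0,V]$ a *potential* if:

1. $u_0\le E_{\rm in}$ and $u_L\ge V-E_{\rm out}$;
2. $u_j(i')\le u_j(i)+D_j(i,i')$ for $1\le j<L$ and all $i,i'$;
3. $u_j-u_{j-1}\le\lambda_j$ for $1\le j\le L$.

*A potential exists.* Set $u_0=E_{\rm in}$, then
$$u_j(i')=\min_i\big(u_{j-1}(i)+\lambda_j(i)+D_j(i,i')\big)\qquad(1\le j<L),$$
and finally $u_L=u_{L-1}+\lambda_L$. Condition 1 follows from the definition of $V$, condition 2 from the triangle inequality, and condition 3 from $D_j(i,i)=0$. Truncating all values at $V$ preserves the three conditions.

*It can be made monotone.* Call an index $b$ *settled* if $u_j\le u_b$ for all $j<b$ and $u_j\ge u_b$ for all $j>b$. To *pivot* at $b$, replace $u_j$ by $\min\{u_j,u_b\}$ for $j\le b$, and by $\max\{u_j,u_b\}$ for $j\ge b$. This settles $b$. We pivot at each of $1,\dots,L-1$, in nondecreasing order of $D_b$.

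An earlier pivot $b'$ stays settled, and $u_{b'}$ does not change. Indeed, suppose $b'<b$. For $j\le b'$ we have $u_j\le u_{b'}\le u_b$, so $u_j$ is unchanged. For $j>b'$, the new $u_j$ is the minimum or maximum of two functions that are at least $u_{b'}$. The case $b'>b$ is symmetric.

Each pivot also preserves the three conditions:

1. The function $u_0$ can only decrease, and $u_L$ can only increase.
2. Earlier pivots are unchanged. For any other hop $j$ we have $D_j\ge D_b$, so $u_b$ satisfies the inequalities required of $u_j$. These inequalities are preserved under pointwise minimum and maximum.
3. The same operation is applied to $u_{j-1}(i)$ and $u_j(i)$. It is nondecreasing and $1$-Lipschitz, so it cannot increase $(u_j(i)-u_{j-1}(i))^+$.

At the end, $u_0\le u_1\le\dots\le u_L$. Set $\lambda'_j=u_j-u_{j-1}$. Then $0\le\lambda'\le\lambda$, and
$$\sum_{j,i}\lambda'_j(i)=\sum_i\big(u_L(i)-u_0(i)\big)\le IV.$$
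Along any route $p$, conditions 1 and 2 give
$$V\le u_L(i_L)+E_{\rm out}(i_L)\le\bar r(p)+\lambda'(p).\qquad\square$$

## APPENDIX D: PROOFS OF LEMMAS 4 AND 5

We treat the flagged program. For Lemma 4, omit the flags. Integrality of the comparison solution is used only for them.

**Capacity.** Fix a slot and a node $v$. Let $S=\{k:y_{k,v}>2\epsilon\}$ and $f=\sum_{k\in S}f_{k,v}$. If $S$ is empty, there is nothing to prove. Otherwise, choose $z\in Z_t$ with $f\le z<2f$. By (6),
$$\sum_{k\in S}f_{k,v}y_{k,v}\le f\tau_{v,z}+\sum_kf_{k,v}(y_{k,v}-\tau_{v,z})^+\le\int_0^zx_{v,u}\,du\le\tilde q_v+2\epsilon f.$$
Since $2\epsilon=\gamma/\kappa$, this proves Lemma 4(a).

**Optimality conditions.** For functions on resources, write
$$\langle\pi,x\rangle=B\sum_v\int\pi_{v,z}x_{v,z}\,dz+B'\sum_v\pi_vx_v.$$
For arbitrary nonnegative cell and flag values $x$, let $g_t(x)$ be the least value of $A\,R_t(y)$ subject to (6) and the flag constraints. Set $g_t(x)=\infty$ if these are infeasible. This function is polyhedral, convex and nonincreasing.

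Let $\mu_e^t=c_v^t+\delta_v(\nu_e^t-\nu_e^{t-1})$, the derivative of $G_e^t$ at $x_e^t$. By the KKT conditions, $g_t$ has a subgradient $-\lambda$ at $x^t$, with respect to the inner product above, such that
$$\lambda_e\ge\mu^t_e\ \text{ if }x_e^t>\epsilon_e,\qquad\lambda_e\le\mu^t_e\ \text{ if }x_e^t<1.$$
Monotonicity of $g_t$ gives $\lambda\ge0$.

Put $\pi^t=\min\{\lambda,\mu^t\}$, and put $\pi^t=0$ above the last cell. We have $\pi_e^t=\lambda_e$ unless $x_e^t=1$. In that case $\nu_e^t=1$, so $\mu_e^t\ge0$. Hence
$$0\le\pi_e^t\le\mu_e^t,\qquad\pi_e^t=\mu_e^t\ \text{ whenever }\nu_e^t>0.\tag{8}$$

**Comparison.** Given a solution $(q^*,y^*)$, set $x^{*t}_{v,z}=\mathbf 1[z\le q_v^{*t}]$ and $x_v^{*t}=\mathbf 1[q_v^{*t}\ge1]$. The cell averages of $x^{*t}$, together with $y^*$, satisfy (6): take $\tau_{v,z}=1$ if $z\le q_v^{*t}$, and $\tau_{v,z}=0$ otherwise. The flag constraints hold because $q^*$ is integral.

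Apply the subgradient inequality at these averages. We may replace $\lambda$ by $\pi^t$, because $\lambda\ge\pi^t$ and they differ only where $x_e^t=1\ge x_e^{*t}$. Since $\pi^t$ is constant on cells,
$$A\,R_t(y^t)+\langle\pi^t,x^t\rangle\le A\,R_t(y^{*t})+\langle\pi^t,x^{*t}\rangle.$$

On a maximal interval $J$ of slots with $x_e^{*t}=1$, (8) telescopes to $\sum_J\pi_e^t\le\sum_Jc_v^t+\delta_v$. Over all levels, the right sides integrate to $C^*$. Over all flags, they sum to at most $C^*$. Define
$$\Lambda=\sum_{t,v}\int\pi^t_{v,z}x^t_{v,z}\,dz,\qquad\Lambda'=\sum_{t,v}\pi_v^tx_v^t.$$
We have shown that
$$A\,R(y)+B\Lambda+B'\Lambda'\le AR^*+(B+B')C^*.\tag{9}$$

**Cost of the levels.** Fix a level and drop its subscripts. If $x^t>x^{t-1}$, then $\nu^t>0$, and (8) gives
$$\delta(x^t-x^{t-1})\le\delta x^t\ln\frac{x^t}{x^{t-1}}=\eta\,\delta x^t(\nu^t-\nu^{t-1})\le\eta\,\pi^tx^t.$$
Also by (8), in every slot,
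$$c^t(x^t-\epsilon)=\pi^t(x^t-\epsilon)-\delta(\nu^t-\nu^{t-1})(x^t-\epsilon).$$
We have $x^t=\epsilon^{1-\nu^t}$, and $\epsilon^{1-u}$ increases with $u$. Therefore
$$\sum_t(\nu^t-\nu^{t-1})(x^t-\epsilon)\ge\int_0^{\nu^T}(\epsilon^{1-u}-\epsilon)\,du\ge0.$$
Thus $\sum_tc^t(x^t-\epsilon)\le\sum_t\pi^tx^t$. Integrating both bounds over all levels gives $C(\tilde q)\le(1+\eta)\Lambda$.

**Cost of the flags.** Fix a node $v$ and a maximal interval $J$ on which $\nu_v^t>0$. Instance $0$ runs only within such intervals, and starts at most once in each. The credit is $0$ just before $J$, so (8) gives $\sum_J\pi_v^t\ge\sum_Jc_v^t$.

If the instance starts in $J$, the credit reaches $1$. Summing (8) up to that slot and using $\pi\ge0$ gives $\sum_J\pi_v^t\ge\delta_v$. Hence
$$C_0\le2\sum_{t,v}\pi_v^t\le\frac{2\Lambda'}{\epsilon'}=B'\Lambda'.$$
Substituting the two cost bounds into (9) proves Lemma 4(b) and Lemma 5. □
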